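# Change-Point Detection With Repeated Measures: Local Power That Does Not Depend on the Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The power of a graph-based change-point test depends on the distance behind the graph, and a lossless transformation of the data can alter it greatly. We show that repeated measures can remove this dependence asymptotically. Independent individuals each contribute a fixed number $\ell\ge2$ of measurements in a complete separable metric space. Their law is fixed and has a density with respect to a product measure. Dependence within individuals then defines a canonical distance. We estimate it consistently from the unweighted minimum spanning tree of the pooled measurements and the labels of its nodes, with no smoothness, moment or dimension condition. When this distance is not identically zero, the resulting permutation test has the same limiting power against $n^{-1/2}$ alternatives under every fixed lossless encoding of the data.

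We also prove a converse. Any local power that a test on the raw data can guarantee over all encodings is matched by a test that sees only the tree, up to an arbitrarily small loss on bounded sets of alternatives. The matching test is tailored to the null law but is valid under every null. If the repeated measures are i.i.d., no test can guarantee local power above its level. For a nondegenerate Gaussian random-effects model of known dimension, observed through an unknown encoding, a polynomial-time statistic of the tree has Pitman efficiency one relative to the Hotelling scan of the unencoded data.

## 1 Introduction

Change-point detection asks whether, and where, the distribution of a sequence of observations changes. Graph-based methods answer this question through a similarity graph such as the minimum spanning tree (MST) (Friedman and Rafsky, 1979; Chen and Zhang, 2015; Chu and Chen, 2019). They apply to any data on which a distance is available, and permutation controls their level exactly.

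Two costs come with this generality. The first is efficiency. In fixed dimension, the classical edge-count tests on the MST and on nearest neighbor graphs with a fixed number of neighbors have zero Pitman efficiency (Bhattacharya, 2019), although growing dimension can change the picture (Chen, 2026). The second is dependence on the representation of the data, the theme of the review by Song (2026). Wu et al. (2026) show that coordinatewise transformations can change power drastically, and they respond by combining finitely many graphs. Ranks based on optimal transport restore efficiency (Deb et al., 2021), but they depend on the Euclidean coordinates supplied.

In many studies each individual is measured several times. Zhang et al. (2022) proposed building one graph on all the measurements and recording which nodes belong to the same individual. Han, Zhang and Song (2025) developed this idea for change-point detection, combining counts of between-individual and within-individual edges. Their aim is to keep the information that averaging the measurements would destroy. They prove consistency under assumptions on the limiting edge counts. This leaves open how much information the pooled graph holds, and how much of it is an accident of the chosen distance.

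### 1.1 Our Contributions

We show that repeated measures supply a distance of their own and that the pooled MST reveals it. Throughout, $\ell$ and the underlying law are fixed as $n\to\infty$, and the law has a density with respect to a product measure.

1. The unweighted MST and its node labels yield a consistent estimate of this canonical distance in every complete separable metric space (Theorem 1).
2. If the canonical distance is not identically zero, a scan built on the estimate has limiting local power that does not depend on the original distance or encoding. This power exceeds the level exactly when an explicit projection $\bar h$ of the score is nonzero (Theorem 2).
3. Under an unknown encoding, no test can guarantee more power than the Fisher information $\|\bar h\|^2$ allows. Whatever a test on the raw data can guarantee, a test on the tree can guarantee too, up to an arbitrarily small loss on bounded sets of scores (Theorem 3).

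For random-effects laws, the scan can be computed in polynomial time and is consistent against every fixed change (Theorem 4). In the nondegenerate Gaussian case with known dimension, the tree recovers the unencoded observations up to an affine map and attains efficiency one (Theorem 5). All limits are pointwise in the encoding, and we do not claim uniform convergence.

Several ingredients have a history. The density ratio behind our distance is the positive-pair kernel of contrastive learning (HaoChen et al., 2021; Tosh et al., 2021; Johnson et al., 2023). Hyvärinen and Morioka (2017) use dependent pairs to undo nonlinear transformations. These works have access to the observations themselves. Recovery of geometry from an unweighted graph has been studied for Euclidean graphs of growing degree (Hashimoto et al., 2015; Arias-Castro et al., 2021). Here the graph is a single tree, the space is arbitrary, and the geometry recovered is not the one that produced the tree. Our use of Grothendieck's inequality follows Guédon and Vershynin (2016). The upper bound on power is related to Janssen (2000). The matching construction combines the randomized ranks of Bell and Doksum (1965) with Gromov–Wasserstein matching (Mémoli, 2011).

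Section 2 defines the new statistics, and Section 3 states their asymptotic properties. Section 4 treats the Gaussian model, and Section 5 discusses limitations. The proofs are in the supplementary materials that follow.

## 2 New Scan Statistics

Let $\mathcal X$ be a complete separable metric (Polish) space. We observe independent individuals
$$\mathbf y_i=(y_{i1},\dots,y_{i\ell})\in\mathcal X^\ell,\qquad i=1,\dots,n,$$
with $\ell\ge2$ fixed. Under $H_0$ they all have law $F_0$. Under $H_1$ they have law $F_0$ for $i\le\tau$ and law $F_1\ne F_0$ for $i>\tau$, where $\tau=[n\lambda]$ and $0<\lambda<1$. Put $F=\lambda F_0+(1-\lambda)F_1$, with $F_1=F_0$ under $H_0$. Let $\mu$ be the average of the $\ell$ marginals of $F$.

**Condition 1.** $F$ has a density $f$ with respect to the product measure $\mu^\ell$.

This holds whenever $F$ has a density with respect to some product of $\sigma$-finite measures. In particular it holds for a *random-effects law*
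$$F=\int P_\theta^{\,\ell}\,d\Pi(\theta),$$
by which we mean that the $P_\theta$ have jointly measurable densities with respect to one $\sigma$-finite measure. The mixing law $\Pi$ is arbitrary.

An *encoding* replaces each measurement $y$ by $S(y,\xi)$. Here $\xi$ is a fresh uniform variable on $[0,1]$ and $S$ is a Borel map into a Polish space. We require a Borel map $S^-$ with $S^-(S(y,\xi))=y$ almost surely for $y\sim\mu$. Examples are injective transformations, the addition of irrelevant noise coordinates, and a change to another Polish metric with the same Borel sets.

We define the canonical distance in two versions, through a set $\mathcal T$ of $r$-tuples of indices.

- In the *pair version*, $r=2$ and $\mathcal T=\{(j,j'):j\ne j'\}$.
- In the *full version*, $r=\ell$ and $\mathcal T=\{(1,\dots,\ell)\}$.

Draw $\mathbf y\sim F$, and draw $(j_1,\dots,j_r)$ uniformly from $\mathcal T$. Let $\kappa$ be the density of $(y_{j_1},\dots,y_{j_r})$ with respect to $\mu^r$, and put
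$$\phi=\frac{\kappa}{1+\kappa}.$$
At even prior odds, $\phi$ is the posterior probability that $r$ measurements came from one individual rather than from independent draws. Let $\phi_s(x)\in L^2(\mu^{r-1})$ be $\phi$ with its $s$th argument fixed at $x$. Define
$$\Phi(x)=r^{-1/2}\big(\phi_1(x),\dots,\phi_r(x)\big),\qquad \rho(x,x')=\|\Phi(x)-\Phi(x')\|\le1.$$
We call the pseudometric $\rho$ the *canonical distance*. Write $\mathbf z=(\Phi(y_1),\dots,\Phi(y_\ell))$, and let $F^\Phi$ be its law under $F$.

**Lemma 1.** *Assume Condition 1.*

*(a) An encoding replaces $\kappa$, $\phi$ and $\rho$ by their compositions with $S^-$, up to null sets.*

*(b) In the full version, $f$ is almost everywhere a function of $\mathbf z$.*

*(c) Let $F$ be a random-effects law. In either version, $dP_\theta/d\mu$ is a function of $\Phi$ for almost every $\theta$, and $f$ is a function of $\mathbf z$. The two versions of $\Phi$ generate the same $\sigma$-field up to null sets.*

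See Section A.1 for the proof.

We now estimate $\rho$. Let $V$ be the set of the $N=n\ell$ nodes $a=(i,j)$, and let $G$ be a connected similarity graph on $V$. We use only the edge list of $G$. All ties and arbitrary choices, including those made in building $G$, are settled by independent uniform marks attached to the measurements.

List the nodes in the order in which a depth-first search of $G$ first visits them. For $1\le m\le N$, cut the list into $[N/m]$ consecutive *blocks* of $m$ nodes, with the last block absorbing the remainder. Let $\mathcal M_m$ consist of the arrays $M:V^r\to[0,1]$ that depend on each node only through its block and satisfy the following restriction.

- In the pair version, $1-M_{II'}=\langle v_I,v'_{I'}\rangle$ for blocks $I,I'$, where all the vectors have squared norm at most $m^{1/8}$.
- In the full version, the blocks can be colored with at most $m^{1/(4\ell)}$ colors so that $M$ depends only on the colors.

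Let $\operatorname{av}$ denote the average over $V^r$. Let $\operatorname{av}_{\rm in}$ denote the average over the within-individual tuples $((i,j_1),\dots,(i,j_r))$ with $(j_1,\dots,j_r)\in\mathcal T$. With squares taken entrywise, define
$$L(M)=\operatorname{av}_{\rm in}\{(1-M)^2\}+\operatorname{av}(M^2),\qquad \operatorname{pen}(m)=10r^{3/2}m^{-1/4}.\tag{1}$$
Let $(\hat m,\hat\phi)$ minimize $L(M)+\operatorname{pen}(m)$ over $m\le N$ and $M\in\mathcal M_m$, to within $1/n$. We choose it by a fixed rule applied to the counts of within-individual tuples in products of blocks. The pair version amounts to $N$ semidefinite programs and takes polynomial time. The full version searches over colorings.

Define $\hat\rho(a,b)$ from $\hat\phi$ as $\rho$ was defined from $\phi$, with the uniform law on $V$ in place of $\mu$. Put
$$\hat K_{ii'}=\exp\Big\{-\sum_{j=1}^\ell\hat\rho\big((i,j),(i',j)\big)^2\Big\},\qquad c_i(t)=I_{i>t}-\frac{n-t}{n}.$$
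The scan statistic is
$$\max_{n_0\le t\le n_1}Z(t),\qquad Z(t)=\frac{n}{t(n-t)}\sum_{i,i'}c_i(t)c_{i'}(t)\hat K_{ii'},\tag{2}$$
where $n_0/n\to u_0$, $n_1/n\to u_1$ and $0<u_0<u_1<1$. This is a kernel scan in the spirit of Harchaoui et al. (2008), with the kernel learned from the graph.

## 3 Asymptotics of the Scan Statistics and the New Test

### 3.1 Recovery of the Canonical Distance

**Condition 2.** $G$ is connected and is built from the unordered set of marked measurements, without using the labels $(i,j)$. Its edge lengths $|e|$ satisfy $\sum_{e\in G}(|e|\wedge1)=o_p(n)$.

**Remark 1.** Lemma 2 in Section A.2 shows that the MST satisfies Condition 2 for every law on every Polish space. So does the $k$-MST for fixed $k$, which is the union of $k$ successive edge-disjoint minimum spanning forests. Hubs are allowed.

**Theorem 1.** *Assume Conditions 1 and 2. In either version, under $H_0$ or $H_1$,*
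$$\frac1{N^r}\sum_{a_1,\dots,a_r}\big\{\hat\phi(a_1,\dots,a_r)-\phi(y_{a_1},\dots,y_{a_r})\big\}^2\xrightarrow{p}0,$$
*and*
$$\frac1{N^2}\sum_{a,b}\big|\hat\rho(a,b)-\rho(y_a,y_b)\big|\xrightarrow{p}0.$$

The proof is in Section A.2. The graph serves only to gather nearly identical measurements into blocks, and the individuals then link these blocks to one another. The main difficulty is that blocks and links come from the same data. We resolve it by using the fact that the graph was built without seeing the links.

### 3.2 The Proposed Test and Its Local Power

**Algorithm 1.**

1. Build the MST of the pooled measurements and discard its edge lengths.
2. Compute $\hat\phi$ from (1) and the scan statistic (2).
3. Permute the individuals in $\hat K$, and reject $H_0$ if the permutation $p$-value is at most $\alpha\in(0,1)$.
4. Estimate $\tau$ by the smallest maximizer $\hat\tau$ in (2).

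Permuting the individuals together with their marks permutes the rows and columns of $\hat K$. The test therefore has level $\alpha$ for every $n$ and every $F_0$.

To study power, take a path $F^{(s)}\ll F$ through $F$ that is differentiable in quadratic mean at $s=0$, with score $h\in L^2(F)$. The *local alternative* $(h,\lambda)$ is
$$\mathbf y_i\sim F^{(s_i)},\qquad s_i=c_i([n\lambda])/\sqrt n.$$
The parameter jumps by $n^{-1/2}$, and the pooled law is $F$ to first order. For local alternatives, our conditions and definitions refer to the null law $F$. Put
$$\bar h=\mathsf E_F(h\mid\mathbf z),\qquad \omega(u,v)=u\wedge v-uv.$$

Let $K(\mathbf z,\mathbf z')=\exp(-\|\mathbf z-\mathbf z'\|^2)$, with reproducing kernel Hilbert space $\mathcal H$. Let $\mathbb B$ be the Brownian bridge in $\mathcal H$ whose covariance operator is that of $K(\mathbf z,\cdot)$ under $F$. Put $\delta_h=\mathsf E_F\{hK(\mathbf z,\cdot)\}$.

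**Theorem 2.** *Assume Conditions 1 and 2, and suppose that $\Phi$ is not $\mu$-almost surely constant. In either version, under the local alternative $(h,\lambda)$,*
$$\max_{n_0\le t\le n_1}Z(t)\xrightarrow{d}\sup_{u_0\le u\le u_1}\frac{\|\mathbb B(u)+\omega(u,\lambda)\delta_h\|^2}{u(1-u)}.$$
*The power of the permutation test converges to a limit that is the same for every encoding. This limit exceeds $\alpha$ if $\bar h\ne0$ and equals $\alpha$ if $\bar h=0$.*

The proof is in Section A.3.

**Remark 2.** If $\Phi$ is injective, then $\bar h=h$ for every $h$. In a random-effects model, a change in the population of individuals has a score of the form $h=\mathsf E\{v(\theta)\mid\mathbf y\}$. Lemma 1(c) gives $\bar h=h$ for every such change, whether or not $\Phi$ is injective.

### 3.3 The Best Power Under an Unknown Encoding

We next compare the tree with the raw data. Fix $F$ and an uncountable Polish space $\mathcal X'$, such as $\mathbb R^d$. A *competitor* is any sequence of tests $\psi_n$ for $\mathcal X'$-valued measurements that has asymptotic level $\alpha$ under each encoding of $F$ into $\mathcal X'$. It sees the encoded observations and may be designed with knowledge of $F$. It does not know the encoding. Its *guaranteed power* is
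$$\underline\beta(h,\lambda)=\inf_S\,\liminf_{n\to\infty}\,\mathsf E_{h,\lambda,S}\,\psi_n.$$

A *tree test* is a sequence of randomized tests that use only the edge list of the MST and have level $\alpha$ for every $n$ and every $F_0$. Its guaranteed power is defined in the same way, with the infimum taken over all encodings into all Polish spaces.

Let $\mathcal Z$ be the support of the law of $\Phi$ under $\mu$. A *symmetry* is an isometry $g$ of $\mathcal Z$ onto itself that preserves $F^\Phi$ when applied to each coordinate. Let $\Psi$ be the standard normal distribution function.

**Theorem 3.** *Assume Condition 1. Use the full version, or use the pair version if $F$ is a random-effects law.*

*(a) Every competitor satisfies*
$$\underline\beta(h,\lambda)\le\beta^*(h,\lambda):=\Psi\Big(\sqrt{\lambda(1-\lambda)}\,\|\bar h\|-\Psi^{-1}(1-\alpha)\Big).$$

*(b) For every competitor, $\epsilon>0$ and $C<\infty$, there is a tree test whose guaranteed power is at least $\underline\beta(h,\lambda)-\epsilon$ simultaneously for all $\lambda$ and all $\|h\|\le C$.*

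*(c) Suppose that $\bar h\circ g=\bar h$ for every symmetry $g$. For every $\lambda$ and $\epsilon>0$, some tree test has guaranteed power at least $\beta^*(h,\lambda)-\epsilon$ at $(h,\lambda)$.*

*The tree tests in (b) and (c) depend on $F$ but not on the encoding.*

The proof is in Section A.4.

**Remark 3.** By (b), the raw data offer no advantage in guaranteed local power over the unweighted tree. By (a) and Theorem 2, Algorithm 1 has nontrivial power in every direction in which any competitor can guarantee it, and it needs no knowledge of $F$. The symmetries in (c) describe what an encoding can hide. For example, if reflection preserves $F$, the sign of a shift cannot be determined.

**Remark 4.** If the repeated measures are i.i.d. under $F$, then $f=1$ and $\Phi$ is constant. Hence $\beta^*=\alpha$ in every direction. The guarantee comes from the structure within individuals, and additional independent observations cannot replace it.

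### 3.4 Consistency

**Theorem 4.** *Let $F_0\ne F_1$ be random-effects laws, let $u_0<\lambda<u_1$, and assume Condition 2. In either version, the power of the permutation test tends to one and $\hat\tau/n\xrightarrow{p}\lambda$.*

The proof is in Section A.5. No assumption on limiting edge counts is needed. The two laws may even agree on every collection of $\ell-1$ measurements.

## 4 Gaussian Random Effects

Suppose that under the null
$$x_{ij}=\theta_i+\varepsilon_{ij}\in\mathbb R^d,\qquad \theta_i\sim N_d(\gamma,\Sigma_1),\qquad \varepsilon_{ij}\sim N_d(0,\Sigma_2),$$
with all terms independent. The dimension $d$ is known. The mean $\gamma$ and the positive definite matrices $\Sigma_1,\Sigma_2$ are unknown. The graph is built after an unknown encoding of the $x_{ij}$.

Use the pair version, and clip $\hat\phi$ to $[1/n,1-1/n]$. Draw nodes $b_0,\dots,b_d$ independently and uniformly. These serve as landmarks, as in Tosh et al. (2021). For each $k=1,\dots,d$, rank the $N$ numbers
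$$\operatorname{logit}\hat\phi(a,b_k)-\operatorname{logit}\hat\phi(a,b_0),\qquad a\in V.\tag{3}$$
Let the $k$th coordinate of $\hat x_a\in\mathbb R^d$ be the normal score $\Psi^{-1}\{\text{rank}/(N+1)\}$.

For an array $x$ with individual means $\bar x_i$, whose sample covariance is $\hat\Sigma$, the Hotelling scan is
$$T(x)=\max_{n_0\le t\le n_1}\frac{n}{t(n-t)}\Big\|\hat\Sigma^{-1/2}\sum_ic_i(t)\bar x_i\Big\|^2.$$
It is equivalent to the Gaussian likelihood ratio scan for a change in the mean of the $\bar x_i$.

**Theorem 5.** *In this model, assume Condition 2. Under the null and under every local alternative, there are random matrices $A_n$, with $A_n$ and $A_n^{-1}$ bounded in probability, such that*
$$\frac1N\sum_a\|\hat x_a-A_n(x_a-\gamma)\|^2\xrightarrow{p}0,\qquad T(\hat x)-T(x)\xrightarrow{p}0.$$

The proof is in Section A.6. Thus $T(\hat x)$, computed in polynomial time from an unweighted tree on distorted data, has Pitman efficiency one relative to $T(x)$.

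## 5 Discussion

Han, Zhang and Song (2025) used within-individual information to widen the range of changes that a graph can detect. The results above show that this information also determines which measurements should count as similar. In the limit, the distance chosen by the analyst only has to place nearly identical measurements next to each other.

The choice of distance will still matter in finite samples, since it affects how quickly the limits are approached. We give no rates, and the constants in (1) were chosen for the proof rather than for practical use. The full version and the matching step in Theorem 3 are not claimed to be computationally efficient. Growing dimension, unequal numbers of measurements and practical tuning remain to be studied.

## Supplementary Materials

### A.1 Proof of Lemma 1

(a) Let $\mu'$ be the law of $S(y,\xi)$ for $y\sim\mu$. Since $S^-$ recovers $y$, an encoded individual has density $f(S^-y'_1,\dots,S^-y'_\ell)$ with respect to $(\mu')^\ell$. The claim follows because $S^-$ maps $\mu'$ to $\mu$.

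(b) Let $\mathcal S=\sigma(\Phi)$, and let $E_s$ be conditional expectation given $\mathcal S$ in the $s$th coordinate of $L^2(\mu^r)$. Expand $\phi$ in an orthonormal basis for the other $r-1$ coordinates. The coefficients are functions of $\phi_s(x_s)$, so $E_s\phi=\phi$. Therefore $\phi=E_1\cdots E_r\phi$, and $\kappa$ is $\mathcal S^{\otimes r}$-measurable up to null sets. This holds in both versions, and $\kappa=f$ in the full one.

(c) For almost every $\theta$ the density $p_\theta=dP_\theta/d\mu$ exists. By the proof of (b), the pair density $\int p_\theta(x)p_\theta(x')\,d\Pi$ is $\mathcal S^{\otimes2}$-measurable in either version. Hence, for bounded $v$ with $\mathsf E_\mu(v\mid\mathcal S)=0$,
$$\int\Big(\int v\,p_\theta\,d\mu\Big)^2d\Pi(\theta)=0.$$
Take $v=I_A-\mu(A\mid\mathcal S)$, with $A$ ranging over a countable generating algebra. This gives $p_\theta=\mathsf E_\mu(p_\theta\mid\mathcal S)$ for almost every $\theta$. Thus $f=\int\prod_jp_\theta(y_j)\,d\Pi$ is $\mathcal S^{\otimes\ell}$-measurable. Each version of $\Phi$ is consequently measurable with respect to the $\sigma$-field of the other. ∎

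### A.2 Proof of Theorem 1

**Lemma 2.** *(a) For fixed $k$, the $k$-MST satisfies Condition 2.*

*(b) Assume Condition 2. Fix $m$ and a finite Borel partition of $\mathcal X$ into cells. All but $o_p(n)$ measurements lie in the most frequent cell of their block.*

*Proof.* (a) Only the bound on lengths needs proof. Partition $\mathcal X$ into countably many Borel sets of diameter at most $\delta$. Only $o_p(n)$ of them are occupied, since finitely many carry all but an arbitrarily small part of $\mu$.

Consider one such set, containing $s$ measurements. The first $j-1$ forests use at most $(j-1)(s-1)$ edges inside it. If the unused edges inside it form $q$ components, at least $(q-1)s/2$ edges have been used. Hence $q\le2j-1$. The unused edges of length at most $\delta$ therefore form $o_p(n)$ components in total. By Kruskal's algorithm, the $j$th forest has $o_p(n)$ edges longer than $\delta$. So $\sum_e(|e|\wedge1)\le kN\delta+o_p(n)$, and $\delta$ is arbitrary.

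(b) A depth-first search traverses each edge of its search tree twice. By the triangle inequality, the distances between consecutive nodes in the list, truncated at one, sum to $o_p(n)$. For fixed $\delta>0$, only $o_p(n)$ blocks thus have diameter at least $\delta$. Each block has fewer than $2m$ nodes.

Choose a compact subset of each cell so that their union has $\mu$-measure at least $1-\epsilon$. Let $\delta>0$ be smaller than their mutual distances. A block of diameter less than $\delta$ meets at most one of them. The number of measurements outside the most frequent cell of their block is therefore at most $\epsilon N+o_p(n)$. ∎

Fix $\eta\in(0,1/2)$, and let $f_0,f_1$ be the densities of $F_0,F_1$ with respect to $\mu^\ell$. By martingale convergence, there is a partition of $\mathcal X$ into $J$ cells of positive $\mu$-measure such that
$$\|f_k-f_k^\circ\|_{L^1(\mu^\ell)}\le\eta,\qquad k=0,1.$$
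Here $f_k^\circ$ is obtained by averaging $f_k$ over products of cells.

For a cell $C$, let $V_C=\{a:y_a\in C\}$. For an array $B$, let $\bar B$ be obtained by averaging $B$ over each product $V_{C_1}\times\dots\times V_{C_r}$. Put
$$H(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta),\qquad \epsilon_\eta=6r\sqrt{H(\eta)}+(r+1)\eta.$$
We first show that, with probability tending to one,
$$|\operatorname{av}_{\rm in}(B)-\operatorname{av}_{\rm in}(\bar B)|\le\operatorname{pen}(m)+\epsilon_\eta+r^2J/N\tag{4}$$
for all $m\le N$ and all $B=(1-M)^2$ with $M\in\mathcal M_m$.

*Step 1: a reference law.* Fix a set $E$ of at most $\eta n$ individuals. Under $P_E$, the individuals in $E$ keep their laws, and the others have density $f_k^\circ$ in place of $f_k$. Call the latter individuals, and their nodes, regular.

Let $\mathcal G$ be generated by the marked data of $E$, the cell of every node, and the unordered set of marked regular measurements. By Condition 2, the blocks are $\mathcal G$-measurable as sets of marked measurements. Since $f_k^\circ$ is constant on products of cells, given $\mathcal G$ the regular measurements are assigned to the regular nodes by independent uniform permutations within cells. We regard each $B$ as a fixed array indexed by blocks.

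Each node belongs to a fraction $r/N$ of the within-individual tuples. Let $e_C$ be the number of nonregular nodes in $V_C$. The measurements at a regular tuple with cells $C_1,\dots,C_r$ are drawn without replacement from the regular measurements of those cells. Their law is within total variation distance $\sum_s(e_{C_s}+r)/|V_{C_s}|$ of independent draws from all the measurements of those cells. Averaging over tuples gives, for entries in $[0,1]$,
$$\big|\mathsf E_E\{\operatorname{av}_{\rm in}(B)\mid\mathcal G\}-\operatorname{av}_{\rm in}(\bar B)\big|\le\eta+\frac rN\sum_C(e_C+r)\le(r+1)\eta+\frac{r^2J}N.\tag{5}$$

*Step 2: uniform concentration.* Work conditionally on $\mathcal G$, and put
$$\Delta(B)=\operatorname{av}_{\rm in}(B)-\mathsf E_E\{\operatorname{av}_{\rm in}(B)\mid\mathcal G\}.$$
This is linear in $B$. If $B$ has entries in $[-1,1]$, exchanging two measurements changes $\Delta(B)$ by at most $4r/N$. Reveal the assignment one node at a time. Any two choices at a step can be coupled by one exchange, so the Doob martingale has increments at most $4r/N$. By the Azuma–Hoeffding bound, $\Delta(B)$ is sub-Gaussian with variance proxy $16r^2/N$.

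There are at most $2^{rN/m}$ arrays $s_1\otimes\dots\otimes s_r$ in which each factor assigns a sign to every block. Hence
$$\mathsf E_E\Big\{\max\Delta(s_1\otimes\dots\otimes s_r)\,\Big|\,\mathcal G\Big\}\le\Big(\frac{32r^3\log2}{m}\Big)^{1/2}\le5r^{3/2}m^{-1/2}.$$
Next we claim that
$$D_m:=\sup_{M\in\mathcal M_m}|\Delta\{(1-M)^2\}|\le2m^{1/4}\max\Delta(s_1\otimes\dots\otimes s_r).$$

For the pair version we use Grothendieck's inequality. For a real matrix $Y$ and vectors of norm at most one, it gives
$$\Big|\sum Y_{II'}\langle w_I,w'_{I'}\rangle\Big|\le2\max_{s_I,s'_{I'}=\pm1}\sum Y_{II'}s_Is'_{I'}.$$
The claim follows because $(1-M_{II'})^2=\langle v_I\otimes v_I,v'_{I'}\otimes v'_{I'}\rangle$, and these vectors have norm at most $m^{1/8}$.

In the full version, $(1-M)^2$ is a combination of at most $m^{1/4}$ products of color indicators, with coefficients in $[0,1]$. Each indicator is an average of sign vectors, so the claim follows again.

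Thus $\mathsf E_E(D_m\mid\mathcal G)\le\operatorname{pen}(m)$. An exchange also changes $D_m$ by at most $4r/N$, so
$$P_E\{D_m>\operatorname{pen}(m)+t\}\le\exp\{-Nt^2/(32r^2)\}.$$
Take $t=6r\sqrt{H(\eta)}$, sum over $m$, and use (5). This gives
$$P_E\{(4)\text{ fails}\}\le N\exp\{-9NH(\eta)/8\}.\tag{6}$$

*Step 3: return to the true law.* Declare an individual with density $f_k$ regular with probability $\min\{1,f_k^\circ(\mathbf y_i)/f_k(\mathbf y_i)\}$, independently across individuals. Let $\mathcal E$ be the set of the remaining individuals. Each individual belongs to $\mathcal E$ with probability at most $\eta/2$, so $P(|\mathcal E|>\eta n)\to0$.

A regular individual has subdensity at most $f_k^\circ$, and any other has subdensity at most $f_k$. Therefore
$$P\{(4)\text{ fails},\ \mathcal E=E\}\le P_E\{(4)\text{ fails}\}.$$
There are at most $e^{nH(\eta)}$ sets $E$ with $|E|\le\eta n$. Summing (6) over them proves (4).

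*Step 4: comparison of losses.* On each product $V_{C_1}\times\dots\times V_{C_r}$, let $\kappa_n$ equal the fraction of within-individual tuples lying there, divided by the fraction of all tuples lying there. Then $\operatorname{av}_{\rm in}(\bar B)=\operatorname{av}(\kappa_nB)$. Put
$$\phi_n=\frac{\kappa_n}{1+\kappa_n},\qquad \bar L(M)=\operatorname{av}\{\kappa_n(1-M)^2+M^2\}.$$
We have $\bar L(\phi_n)=L(\phi_n)$. Completing the square gives
$$\bar L(M)-\bar L(\phi_n)=\operatorname{av}\{(1+\kappa_n)(M-\phi_n)^2\}.$$

Fix $m\ge J^{4r}$, and color each block by its most frequent cell. Let $M^\circ$ be $\phi_n$ evaluated at these colors. Then $M^\circ\in\mathcal M_m$. In the pair version this holds because a $J\times J$ matrix with entries in $[0,1]$ factors through vectors of squared norm at most $\sqrt J$. Lemma 2(b) gives $L(M^\circ)=L(\phi_n)+o_p(1)$. By (4) and the definition of $\hat\phi$,
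$$\begin{aligned}
\operatorname{av}\{(\hat\phi-\phi_n)^2\}&\le L(\hat\phi)+\operatorname{pen}(\hat m)-L(\phi_n)+\epsilon_\eta+o_p(1)\\
&\le\operatorname{pen}(m)+\epsilon_\eta+o_p(1).
\end{aligned}$$

The values of $\kappa_n$ converge in probability to those of $\kappa^\circ$, the average of $\kappa$ over products of cells. Moreover $\|\kappa-\kappa^\circ\|_1\le\eta$. The average over $V^r$ of a fixed bounded function of the measurements converges to its $\mu^r$-integral, with bias and variance $O(1/n)$. Hence $\operatorname{av}\{(\phi_n-\phi)^2\}\le\eta+o_p(1)$. Letting $m\to\infty$ and then $\eta\to0$ proves the first assertion.

Finally, define $\rho_N$ as $\hat\rho$ was defined, with $\phi$ in place of $\hat\phi$. The triangle inequality gives $|\hat\rho(a,b)-\rho_N(a,b)|\le\epsilon_a+\epsilon_b$, where $N^{-1}\sum_a\epsilon_a^2=\operatorname{av}\{(\hat\phi-\phi)^2\}$. Conditionally on the individuals containing $a$ and $b$, the same bias and variance bounds give $\mathsf E|\rho_N(a,b)^2-\rho(y_a,y_b)^2|\to0$, uniformly in $a,b$. The second assertion follows. ∎

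### A.3 Proof of Theorem 2

For a symmetric matrix $A$, let $Z_A(t)$ be $Z(t)$ with $A$ in place of $\hat K$. Write $\|A\|_{\rm tr}$ and $\|A\|_{\rm F}$ for the trace and Frobenius norms.

**Lemma 3.** *For $v\in\mathbb R^n$ and a uniform permutation $\pi$,*
$$\mathsf E\max_t\Big(\sum_ic_i(t)v_{\pi(i)}\Big)^2\le16\|v\|^2.$$
*If the rows and columns of $A$ are permuted by $\pi$, then $\mathsf E\max_{n_0\le t\le n_1}|Z_A(t)|\le C_0\|A\|_{\rm tr}/n$, where $C_0$ depends only on the scan range.*

*Proof.* The sum equals $-U_t$, where $U_t=\sum_{i\le t}(v_{\pi(i)}-\bar v)$. The process $U_t/(n-t)$ is a martingale (Serfling, 1974), and $\mathsf EU_t^2\le\|v\|^2/2$. Doob's inequality gives $\mathsf E\max_{t\le n/2}U_t^2\le8\|v\|^2$. Time reversal handles $t>n/2$. For the second claim, apply the first to each eigenvector of $A$. ∎

*Step 1: replacing the kernel.* Work under $H_0$, and let $K_n=(K(\mathbf z_i,\mathbf z_{i'}))$. Both $K_n$ and $\hat K$ are positive semidefinite with trace $n$. By Theorem 1, $A=\hat K-K_n$ satisfies $\|A\|_{\rm F}=o_p(n)$.

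Let $P$ project onto the complement of the leading $q$ eigenvectors of $K_n$. The vectors $K(\mathbf z_i,\cdot)$ are i.i.d. unit vectors in a separable Hilbert space. Approximating them in a fixed $q$-dimensional subspace shows that $\sup_n n^{-1}\mathsf E\operatorname{tr}(PK_nP)\to0$ as $q\to\infty$.

Since $\operatorname{tr}A=0$, we have $|\operatorname{tr}(PAP)|\le\sqrt q\,\|A\|_{\rm F}$. Also $A-PAP$ has rank at most $2q$. Therefore
$$\|A\|_{\rm tr}\le\sqrt{2q}\,\|A\|_{\rm F}+\operatorname{tr}(P\hat KP)+\operatorname{tr}(PK_nP)\le2\operatorname{tr}(PK_nP)+o_p(n).$$
Thus $\|A\|_{\rm tr}=o_p(n)$. The law of $A$ is invariant under permutations of the individuals, so Lemma 3 gives
$$\max_t|Z(t)-Z_{K_n}(t)|=o_p(1).$$
This holds both in the observed order and after an independent uniform permutation.

*Step 2: the limit.* For a function $e$ of one individual, put
$$W_n(u,e)=n^{-1/2}\sum_ic_i([nu])e(\mathbf y_i).$$
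Apply local asymptotic normality (van der Vaart, 1998, Theorem 7.2) to the two segments. The likelihood ratio $\Lambda_n$ of the local alternative satisfies
$$\log\Lambda_n=W_n(\lambda,h)-\tfrac12\lambda(1-\lambda)\|h\|^2+o_p(1).\tag{7}$$
The alternative is therefore contiguous to the null, and Step 1 holds under it too.

Under $H_0$, the process $n^{-1/2}\sum_ic_i([nu])K(\mathbf z_i,\cdot)$ converges weakly to $\mathbb B$. Its permuted version does so conditionally on the data, in probability. For finitely many coordinates in $\mathcal H$, these are Donsker's theorem and its analogue for sampling without replacement (Billingsley, 1968, Section 24). Lemma 3 controls the remaining coordinates. Under the alternative, Le Cam's third lemma adds the drift $D(u)=\omega(u,\lambda)\delta_h$ to the unpermuted process. This proves the stated limit.

Let $\|\cdot\|_*$ be the norm $\sup_{u_0\le u\le u_1}\|\cdot\|/\sqrt{u(1-u)}$. Since $\Phi$ is not constant, $\mathbb B$ is a nonzero centered Gaussian element. The distribution function of $\|\mathbb B\|_*$ vanishes at zero, is log-concave, and lies strictly between zero and one on $(0,\infty)$. It is thus continuous and strictly increasing. The permutation critical value converges to $b^2$, where $P(\|\mathbb B\|_*>b)=\alpha$, and the power converges to $P(\|\mathbb B+D\|_*>b)$. By Lemma 1(a), this limit does not depend on the encoding.

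*Step 3: strict gain in power.* For a finite signed measure $\nu$ on a bounded subset of a separable Hilbert space,
$$\iint K\,d\nu\,d\nu=\sum_{k\ge0}\frac{2^k}{k!}\Big\|\int e^{-\|\mathbf z\|^2}\mathbf z^{\otimes k}\,d\nu\Big\|^2.\tag{8}$$
If this is zero, all moments of $e^{-\|\mathbf z\|^2}\nu$ vanish. Its Fourier transform then vanishes, so $\nu=0$. Taking $\nu=\bar hF^\Phi$ shows that $\delta_h=0$ if and only if $\bar h=0$.

Suppose that $\delta_h\ne0$, and let $\zeta$ be the limit of $W_n(\lambda,h)$, jointly with $\mathbb B$. Then $\mathbb B=\mathbb B'+\zeta'D$, where $\zeta'=\zeta/\operatorname{Var}\zeta$ is independent of the centered Gaussian element $\mathbb B'$. By Anderson's (1955) inequality, $p(s)=P(\|\mathbb B'+sD\|_*\le b)$ is even and nonincreasing in $|s|$. It tends to zero at infinity, and $\mathsf Ep(\zeta')=1-\alpha$.

So $p$ is a mixture of indicators of bounded symmetric intervals. Shifting a centered normal law strictly lowers the probability of each such interval of positive length. Hence $\mathsf Ep(\zeta'+1)<1-\alpha$. ∎

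### A.4 Proof of Theorem 3

*Step 1: a family of encodings.* Embed $\mathcal X$ in $[0,1]$ by a Borel injection. Let $Q_z$ be the conditional distribution function of $y\sim\mu$ given $\Phi(y)=z$. Define
$$w=Q_z(y-)+\xi\{Q_z(y)-Q_z(y-)\},\qquad z=\Phi(y).$$
Then $w$ is uniform and independent of $z$, and $y=Q_z^{-1}(w)$ almost surely. Thus $y\mapsto(z,w)$ is an encoding.

By Lemma 1, $f$ is a function of $\mathbf z$. The encoded null law is therefore $F^+=F^\Phi\otimes\mathrm{Leb}^\ell$. The score becomes a function $h^+(\mathbf z,\mathbf w)$ with $\int h^+d\mathbf w=\bar h$. Identify $\mathcal X'$ with $\mathcal Z\times[0,1]$ by a Borel isomorphism.

Let $R$ be an invertible, measure-preserving, mixing transformation of $[0,1]$, such as a copy of the two-sided Bernoulli shift. For a symmetry $g$ and $k\ge0$, consider the encoding $y\mapsto(gz,R^kw)$. Its null law is again $F^+$, and its score is
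$$h_k(\mathbf z,\mathbf w)=h^+(g^{-1}\mathbf z,R^{-k}\mathbf w).$$
We have $\|h_k\|=\|h\|$ and
$$h_k\longrightarrow\bar h\circ g^{-1}\quad\text{weakly in }L^2(F^+).\tag{9}$$
Indeed, mixing gives this when $h^+$ and the test function are products of a function of $\mathbf z$ and functions of single coordinates of $\mathbf w$. Such products span a dense subspace.

*Step 2: the limit of a competitor.* Under $F^+$, the variables $W_n(u,e)$, for centered $e\in L^2(F^+)$, converge to a centered Gaussian family $W(u,e)$ with covariances $\omega(u,u')\langle e,e'\rangle$. Choose one subsequence along which $\psi_n$ converges in distribution jointly with a countable dense set of these variables. By $L^2$ approximation, the joint convergence extends to every $(u,e)$.

Let $\psi$ be the conditional expectation of the limit of $\psi_n$ given $W$. Then $0\le\psi\le1$ and $\mathsf E\psi\le\alpha$. By (7) and contiguity, the power against $(e,\lambda)$ converges along the subsequence to
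$$\beta_\psi(e,\lambda)=\mathsf E\Big[\psi\exp\big\{W(\lambda,e)-\tfrac12\lambda(1-\lambda)\|e\|^2\big\}\Big].$$
The Cauchy–Schwarz inequality gives
$$|\beta_\psi(e,\lambda)-\beta_{\psi'}(e,\lambda)|\le\|\psi-\psi'\|_2\exp(\|e\|^2/8).\tag{10}$$

If $\psi'$ is a bounded continuous function of finitely many $W(v_k,e_k)$, then $\beta_{\psi'}$ depends continuously on the finitely many numbers $\langle e_k,e\rangle$. Such functions are dense in $L^2$. By (10), $\beta_\psi$ is continuous along bounded weakly convergent sequences of scores. Since $\underline\beta(h,\lambda)\le\beta_\psi(h_k,\lambda)$ for every $k$, (9) yields
$$\underline\beta(h,\lambda)\le\inf_g\beta_\psi(\bar h\circ g^{-1},\lambda).\tag{11}$$
Taking $g$ to be the identity and applying the Neyman–Pearson lemma proves (a).

*Step 3: a tree test.* Let $\psi^\circ$ be a continuous $[0,1]$-valued function of finitely many $W(v_k,e_k)$, with $\mathsf E\psi^\circ\le\alpha$. Suppose that the $e_k$ are centered, bounded, continuous functions of $\mathbf z$ alone. We construct a tree test whose guaranteed power at every $(h,\lambda)$ is at least
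$$\inf_g\beta_{\psi^\circ}(\bar h\circ g^{-1},\lambda).\tag{12}$$

Simulate an independent sample $\mathbf z'_1,\dots,\mathbf z'_n$ from $F^\Phi$. Choose $\pi$ uniformly among the permutations that minimize
$$\frac1{N^2}\sum_{i,j,i',j'}\Big|\hat\rho\big((i,j),(i',j')\big)-\|z'_{\pi(i)j}-z'_{\pi(i')j'}\|\Big|.\tag{13}$$
Put $\tilde{\mathbf z}_i=\mathbf z'_{\pi(i)}$. Evaluate $\psi^\circ$ at the sums $\tilde W_n(v_k,e_k)$ formed from the $\tilde{\mathbf z}_i$.

Under any null law, $\hat\rho$ is exchangeable in the individuals. Hence $\pi$ is uniform and independent of the simulated sample, and the $\tilde{\mathbf z}_i$ are exactly i.i.d. with law $F^\Phi$. The null rejection probability $\alpha_n$ is therefore the same for every $F_0$, and $\alpha_n\to\mathsf E\psi^\circ$. Multiplying the test by $\min(1,\alpha/\alpha_n)$ gives level $\alpha$ without changing its limiting power.

*Step 4: its power.* Fix any encoding and work under $F$. The empirical laws of the $\mathbf z_i$ and of the $\mathbf z'_i$ both converge to $F^\Phi$ in Wasserstein distance, because $\mathcal Z$ is bounded and Polish. So some permutation matches the two samples with average distance $o_p(1)$. By Theorem 1 and Lemma 1(a), the minimum of (13) is $o_p(1)$. Applying Theorem 1 again gives
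$$\frac1{N^2}\sum_{a,b}\Big|\|z_a-z_b\|-\|\tilde z_a-\tilde z_b\|\Big|\xrightarrow{p}0.\tag{14}$$

Let $\Gamma_n$ be the empirical law of the triples $(h(\mathbf y_i),\mathbf z_i,\tilde{\mathbf z}_i)$. Its marginals converge. Hence every subsequence has a further subsequence along which $\Gamma_n$ converges in distribution to a random law $\Gamma$. Almost surely, the first two coordinates of $\Gamma$ have the law of $(h,\mathbf z)$ under $F$, and the third has law $F^\Phi$.

Let $\Gamma'$ be the average over $j$ of the laws of $(z_j,\tilde z_j)$ under $\Gamma$. The integrand in (14) is bounded and continuous. Thus any two points $(z,\tilde z)$ and $(z',\tilde z')$ in the support of $\Gamma'$ satisfy $\|z-z'\|=\|\tilde z-\tilde z'\|$. This support is therefore the graph of an isometry between dense subsets of $\mathcal Z$, which extends to an isometry $g$ of $\mathcal Z$ onto itself. Since $\tilde{\mathbf z}=g\mathbf z$ holds $\Gamma$-almost surely, $g$ is a symmetry. In particular,
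$$\operatorname{Cov}_\Gamma\{h,e_k(\tilde{\mathbf z})\}=\langle\bar h\circ g^{-1},e_k\rangle.$$

The triples are exchangeable, so their order is uniform given $\Gamma_n$. The $e_k$ are bounded, and the empirical laws of $h(\mathbf y_i)$ converge together with their second moments. The combinatorial central limit theorem under the Lindeberg condition (Motoo, 1957) therefore applies.

Given $\Gamma$, the joint limit of the $\tilde W_n(v_k,e_k)$ and $W_n(\lambda,h)$ is centered Gaussian. The former have the law of the $W(v_k,e_k)$, and the latter has variance $\lambda(1-\lambda)\|h\|^2$. Their cross-covariances are $\omega(v_k,\lambda)\langle e_k,\bar h\circ g^{-1}\rangle$.

By (7) and the uniform integrability of $\Lambda_n$, the power converges along the subsequence to the expectation over $\Gamma$ of $\beta_{\psi^\circ}(\bar h\circ g^{-1},\lambda)$. This proves (12).

*Step 5: conclusion.* For (b), replace $\psi$ by its conditional expectation given those $W(u,e)$ for which $e$ is a function of $\mathbf z$. This changes neither its mean nor the right side of (11). Approximate it within $\epsilon\exp(-C^2/8)$ in $L^2$ by a function $\psi^\circ$ as in Step 3, rescaling slightly if needed to keep $\mathsf E\psi^\circ\le\alpha$. Then (10)–(12) give (b).

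For (c), approximate in the same way the Neyman–Pearson test based on $W(\lambda,\bar h)$, or the constant $\alpha$ if $\bar h=0$. The assumed invariance removes the infimum in (12). ∎

### A.5 Proof of Theorem 4

The pooled law $F$ is a random-effects law whose mixing distribution combines those of $F_0$ and $F_1$ with positive weights. By Lemma 1(c), both $f_0$ and $f_1$ are functions of $\mathbf z$. The laws of $\mathbf z$ under $F_0$ and $F_1$ therefore differ. By (8),
$$\delta=\mathsf E_{F_1}K(\mathbf z,\cdot)-\mathsf E_{F_0}K(\mathbf z,\cdot)\ne0.$$

Theorem 1 gives $\|\hat K-K_n\|_{\rm F}=o_p(n)$, so $\max_t|Z(t)-Z_{K_n}(t)|=o_p(n)$. The law of large numbers in $\mathcal H$ now gives, uniformly over the scan range,
$$\frac{Z([nu])}{n}\xrightarrow{p}\frac{\omega(u,\lambda)^2}{u(1-u)}\|\delta\|^2.$$
The limit is continuous and has a unique positive maximum at $u=\lambda$. Hence $\hat\tau/n\xrightarrow{p}\lambda$, and the scan statistic diverges. Since $\|\hat K\|_{\rm tr}=n$, Lemma 3 bounds the permutation $p$-value by $C_0/\max_tZ(t)$, which tends to zero in probability. ∎

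### A.6 Proof of Theorem 5

By contiguity it suffices to work under the null. The Gaussian density formula gives
$$\operatorname{logit}\phi(x,x')=\log\kappa(x,x')=x^\top\Omega x'+q(x)+q(x'),$$
where $q$ is quadratic and
$$\Omega=\tfrac12\{\Sigma_2^{-1}-(\Sigma_2+2\Sigma_1)^{-1}\}$$
is positive definite.

The landmarks are uniform and independent of the data. By Theorem 1, Lemma 1(a) and Markov's inequality,
$$\frac1N\sum_a\{\hat\phi(a,b_k)-\phi(x_a,x_{b_k})\}^2\xrightarrow{p}0,\qquad k=0,\dots,d.$$
The logit is uniformly continuous on compact subsets of $(0,1)$. Hence, outside a fraction $o_p(1)$ of the nodes, (3) differs by $o_p(1)$ from
$$x_a^\top\Omega(x_{b_k}-x_{b_0})+q(x_{b_k})-q(x_{b_0}).$$

Let the $k$th row of $A_n$ be $(x_{b_k}-x_{b_0})^\top\Omega$, scaled so that the corresponding linear function has unit variance under $\mu$. The law of $(x_{b_0},\dots,x_{b_d})$ converges to $\mu^{d+1}$, under which these rows are almost surely linearly independent. So $A_n$ and $A_n^{-1}$ are bounded in probability.

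Each coordinate of $A_n(x_a-\gamma)$ has an empirical law converging to the standard normal law, together with its second moment. The same is true of the normal scores. Continuity of $\Psi$ and $\Psi^{-1}$ shows that $\hat x_a-A_n(x_a-\gamma)=o_p(1)$ outside a fraction $o_p(1)$ of the nodes. Uniform integrability of the squares gives the first assertion.

The individual means of $\hat x$ thus equal $A_n(\bar x_i-\gamma)+\delta_i$, where $n^{-1}\sum_i\|\delta_i\|^2=o_p(1)$. The $\delta_i$ are exchangeable, so Lemma 3 gives $\max_t\|\sum_ic_i(t)\delta_i\|=o_p(\sqrt n)$. The sample covariance of these means is $A_n\hat\Sigma A_n^\top+o_p(1)$, and $\hat\Sigma$ has a positive definite limit. Since $T$ is affine invariant, $T(\hat x)-T(x)\xrightarrow{p}0$. ∎
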